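# Structural generalization at every depth: When is supertagging all you need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Petit, Corro and Yvon (2023) found that a BiLSTM biaffine parser goes from 0% to 100% on the recursion tests of COGS when independent arc prediction is replaced by supertagging and matching. We prove that the two decoders are separated at unbounded depth, and determine how far the advantage extends. Call a parameter vector *exact* if it parses every sentence of a grammar correctly. With independent arcs, exact parameters have measure zero whenever sentences can have arbitrarily many arcs. With matching, they contain an open set for every regular grammar that has only boundedly many long or same-label reentrant arcs per sentence. This includes the structural patterns of COGS. For grammars with synonyms and networks with vanishing gradients, the condition is also necessary. Adding word indices and directed supertags extends the positive result to center-embedding and cross-serial dependencies. Finally, we derive mistake bounds that do not depend on depth, and show that gradient descent almost surely never makes the independent decoder exact.

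## 1 Introduction

A semantic parser generalizes structurally if it can analyse constructions that are deeper than, or arranged differently from, those it was trained on (Kim and Linzen, 2020). Petit et al. (2023) showed how much this can depend on the decoder. Their network fails on every recursion example of COGS when it predicts arcs independently. The same architecture succeeds on all of them when it first predicts supertags and then pairs argument slots with fillers by maximum-weight matching.

Their ablation shows that the global constraint on supertags hardly matters for recursion, which points to the matching step. But the network receives no position information, and its representations of repeated phrases must come arbitrarily close to one another. It is unclear why matching should help, and whether it can keep helping beyond the depths that were tested.

Constructions with exactly tuned weights cannot settle this, since training may never hit them. We therefore ask when the parameters that are correct at *all* depths have *positive measure*. For regular grammars with synonyms and stable networks (Section 2), we obtain a complete answer:

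| Decoder | Positive measure, for some layer sizes, if and only if |
|---|---|
| Independent arcs | the number of arcs per sentence is bounded |
| Supertagging and matching | the number of long or same-label reentrant arcs per sentence is bounded |

This paper makes the following contributions:

- we show that independent decoding is almost never exact, for any bounded encoder (Theorem 1);
- we show that matching is exact on an open set, so that all weights, including the recurrent ones, can be perturbed without causing an error at any depth (Theorem 2);
- we prove the converse (Theorem 3);
- we give a small change of the parser that handles unboundedly many long dependencies (Theorem 4);
- we derive consequences for training (Theorem 5).

**Notations.** *Null* and *almost every* refer to Lebesgue measure. All parameter sets below are defined by countably many inequalities, so Fubini's theorem applies to them. We write $\mathbf 1_\gamma$ for the basis vector indexed by $\gamma$. An *ultrametric* is a metric with $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$. Constants in $O(\cdot)$ may depend on the grammar and the layer sizes, but never on the sentence or on the tolerance $\eta$.

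## 2 Semantic parsing

### 2.1 Grammars

Fix finite sets of words, concepts and labels. A **grammar** is a set of sentences, each with one gold graph. An arc $(i,j,l)$, or *$l$-arc* $(i,j)$, goes from a head $i$ to a dependent $j\ne i$. An ordered pair carries at most one arc. The endpoints of arcs are exactly the words that carry a concept. As in COGS, a word has at most one outgoing arc per label, and in-degrees are bounded.

We use three properties.

**Regular grammars.** For each concept and each label, a finite automaton that reads a sentence of the grammar with marked positions decides whether word $i$ has that concept, or whether $(i,j)$ is an arc with that label.

**Grammars with synonyms.** The vocabulary is partitioned into classes, and replacing a word by another of its class gives a sentence with the same arcs. Concepts may change. Words whose class has at least two members occur with bounded gaps: every sufficiently long stretch of a sentence contains one.

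**Almost local grammars.** An arc $(i,j,l)$ is *$K$-exceptional* if $|i-j|>K$, or if another $l$-arc enters $j$. A grammar is almost local if, for some $K$, every sentence has at most $K$ arcs that are $K$-exceptional.

For example, consider chains of clauses such as *Emma said that Noah knew that …*, ending in one clause whose noun phrases carry PP chains of any length. This fragment contains the three structural patterns of COGS at every depth. It is regular and has synonyms. It is almost local because only the argument arcs of the last clause can be exceptional. If the subject of *every* clause may carry a PP chain, the grammar remains regular but is no longer almost local.

### 2.2 Graph-based decoding

**Network.** We use the architecture of Petit et al. (2023). Word embeddings $e(a)$ feed a BiLSTM whose two outputs at position $i$ are concatenated into $H_i$. Arc scores are
$$
\mu_{i,j,l}=u_i^\top A_l u_j,\qquad u_i=u(H_i),\qquad u(H)=(\mathrm{ReLU}(WH+b),1).
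$$
Concepts and supertags are scored from $H_i$ by separate networks with one ReLU layer. Appendix A recalls the LSTM equations.

Let $F_\omega(s)$ be the state of an LSTM after reading the string $\omega$ from state $s$. The LSTM is **stable** if there is a $T$ such that $\|DF_\omega(s)\|\le 1/2$ for all reachable $s$ and all $\omega$ of length $T$. This is the regime of vanishing gradients (Bengio et al., 1994). It allows discrete information to be stored forever. A network is stable if both of its LSTMs are.

**Independent decoding.** After concept tagging, each ordered pair of concept words receives its best label if that label has positive score, and no arc otherwise (Dozat and Manning, 2018).

**Matching decoding.** The supertag of a word lists one *substitution site* per outgoing arc and one *root* per incoming arc, with their labels. We assume that the inventory contains all gold supertags. After concept tagging, the decoder selects the best supertag sequence that satisfies the companionship principle: each label has as many sites as roots. For each label, it then computes a maximum-weight perfect matching of sites to roots.

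Parameters are **exact** for a decoder if, on every sentence of the grammar, the gold graph is its only possible output. Thus a tie between different graphs counts as an error.

**Theorem 1.** *Suppose that the number of arcs per sentence is unbounded. For all layer sizes, the parameters that are exact for independent decoding form a null set. The same holds if gold supertags are given and each site independently selects the best word with a root of its label. Both claims remain true for any encoder whose outputs are bounded for each setting of its parameters.*

*Proof.* Degrees are bounded. Hence, for some label $l$, there are sentences with arbitrarily many disjoint $l$-arcs, no two of which are joined by another arc. Fix all parameters except $A_l$. By compactness, there is a sequence of sentences, each with two such arcs $(i,j)$ and $(i',j')$, along which $u_i,u_{i'}\to\bar u$ and $u_j,u_{j'}\to\bar v$. Both limits have last coordinate 1.

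Independent decoding requires $\mu_{i,j,l}>0>\mu_{i,j',l}$, so $\bar u^\top A_l\bar v=0$. The second decoder requires
$$
u_i^\top A_l(u_j-u_{j'})>0>u_{i'}^\top A_l(u_j-u_{j'}).
$$
This is impossible if $u_j=u_{j'}$. Otherwise, the normalized differences have a limit point $v\neq0$, and $\bar u^\top A_lv=0$. In each case the exact matrices $A_l$ lie in a hyperplane, and Fubini's theorem concludes. ∎

## 3 Supertagging at unbounded depth

### 3.1 Almost local grammars

The proof of Theorem 1 shows that margins must tend to zero. Matching can survive this because its errors can shrink at the same rate as its margins.

Suppose that both ends of an arc $\alpha$ compute the same key $p(\alpha)$, and that scores are inner products of keys. The gold matching then beats a permutation $\sigma$ by $\frac12\sum_\alpha|p(\alpha)-p(\sigma\alpha)|^2$. This alone is not robust. If many keys lie densely on a circle, a tiny rotation of the dependents' keys changes the optimum. We show that a perturbed LSTM can keep its keys in an ultrametric arrangement, and that such an arrangement rules out this failure.

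Consider a deterministic automaton with states in $\{0,\dots,N-1\}$, where $N\ge2$. Assume that the initial state 0 is never re-entered and that every other state determines the last word read. Let $q_i$ be the state after word $i$, with $q_i=0$ for $i\le0$. Put $\lambda=1/(8N^2)$.

**Lemma 1.** *Let the hidden size be $d\ge N$ and the embedding size at least 2. For every small $\eta>0$, there are linear coordinates $(X,z)\in\mathbb R\times\mathbb R^{2d-1}$ on LSTM states, and a nonempty open set of embeddings and stable weights, such that the following hold in every sentence.*

- **(R1)** *$X_i=\sum_{t\ge0}\lambda^tq_{i-t}+O(\eta)$ and $z_i=O(1)$. The first coordinate of $z$ satisfies $z^0_i=O(\eta)$, and $\tilde X=X+\lambda z^0$ is a linear function of the LSTM output.*
- **(R2)** *If $q_i=q_{i'}$, then $z_i-z_{i'}=O(\eta)\,|X_i-X_{i'}|$ and $X_i-X_{i'}=(\lambda+O(\eta))(X_{i-1}-X_{i'-1})$.*
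- **(R3)** *There is an ultrametric $\rho_X\le4N$ on positions with $|X_i-X_{i'}|\le\rho_X(i,i')\le O(1)\,|X_i-X_{i'}|$.*

The proof is in Appendix A.1.

**Lemma 2.** *Let $\sigma$ be a permutation of a finite ultrametric space $(\mathcal A,\rho)$, and let $f,g:\mathcal A\to\mathbb R^D$ be 1-Lipschitz. Then*
$$
\Big|\sum_\alpha\langle f(\alpha),g(\alpha)-g(\sigma\alpha)\rangle\Big|\le32\sum_\alpha\rho(\alpha,\sigma\alpha)^2 .
$$

*Proof.* For $k\in\mathbb Z$, the condition $\rho\le2^k$ is an equivalence relation. Choose a representative for each class, using the same point for all large $k$, and let $r_k\alpha$ represent the class of $\alpha$. Put $f_k(\alpha)=f(r_k\alpha)-f(r_{k+1}\alpha)$. Then $|f_k|\le2^{k+1}$, the function $f_k$ is constant on the classes of level $k$, and $f$ is a constant plus the finite sum $\sum_kf_k$. Decompose $g$ in the same way.

Constants contribute nothing. The pair $(f_k,g_m)$ contributes
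$$
\sum_\alpha\langle f_k(\alpha),g_m(\alpha)-g_m(\sigma\alpha)\rangle
=\sum_\alpha\langle f_k(\sigma\alpha)-f_k(\alpha),g_m(\sigma\alpha)\rangle .
$$
Use the left side if $m\ge k$, and the right side otherwise. Only terms with $\rho(\alpha,\sigma\alpha)>2^{\max(k,m)}$ remain, and each has absolute value at most $2^{k+m+3}$. Sum over $k$ and $m$, using $\sum_{2^k<\rho}2^k\le2\rho$. ∎

**Theorem 2.** *Let the grammar be regular and almost local. For all sufficiently large layer sizes, there is a nonempty open set of stable parameters that are exact for matching decoding.*

*Proof.* Fix $K$ as in the definition. Call the arcs that are not $K$-exceptional *ordinary*.

**Colours.** The *kind* of an ordinary arc is its offset $j-i$. The kind of an exceptional arc is a separate symbol giving the rank of its dependent among the dependents of exceptional arcs. All $l$-arcs entering a word have the same kind. Annotate each position with its concept, its supertag, and the kinds of its incoming and outgoing arcs for each label.

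There are finitely many annotations, and each is first-order definable from the regular relations of the grammar. Regular languages are closed under Boolean operations and projection. There is therefore a morphism to a finite monoid such that the annotation of $i$ is determined by word $i$ and by the images of the prefix before it and the suffix after it.

Let $q_i$ record the prefix image and word $i$, and let $q'_i$ record word $i$ and the suffix image. These are the states of a forward and a backward automaton of the form required by Lemma 1. Apply the lemma to both, and write $(Y,z')$ for the backward coordinates.

The *context* of position $i$ is
$$
\gamma_i=(q_i,\dots,q_{i-K};\,q'_i,\dots,q'_{i+K}),
$$
padded with zeros outside the sentence. It determines all words within distance $K$, and hence both automaton states at all these positions. The *colour* of an arc is its kind, together with, for an ordinary arc, both states at every position from one endpoint to the other. Given the label, the context of either endpoint determines the colour.

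**ReLU features.** Put $Z=N\tilde X+\tilde Y$, a linear function of $H$. By (R1),
$$
Z_i=\sum_{t\ge0}\lambda^t(Nq_{i-t}+q'_{i+t})+O(\eta).
$$
For different contexts, the sums of the first $K+1$ terms differ by at least $6\lambda^K/7$. The remaining terms add up to at most $\lambda^K/7$. Different contexts thus confine $Z$ to disjoint intervals. Place a threshold $\theta$ in each gap and one before the first interval, at distance at least $\lambda^K/4$ from all intervals.

For each $\theta$, use the four units $\mathrm{ReLU}(B(Z-\theta)+\varphi)$ with $\varphi\in\{0,1,\tilde X,\tilde Y\}$. Choose the constant $B$ so that each pre-activation has the sign of $Z-\theta$ and absolute value at least 1. Unused units get zero weights and bias $-1$. Subtracting the unit with $\varphi=0$ gives $\varphi$ if $Z>\theta$, and 0 otherwise. Differences between consecutive thresholds then isolate each context.

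Now allow any perturbation of this layer that changes its coefficients by less than $\eta$ in the coordinates $(X,z,Y,z')$. No pre-activation changes sign. Thus a fixed linear map $\Phi$ satisfies
$$
\Phi u_i=\mathbf 1_{\gamma_i}\otimes(1,X_i,Y_i)+\varepsilon_i,\qquad \varepsilon_i=O(\eta),\qquad u_i=O(1).
$$
With $\Delta(i,i')=|X_i-X_{i'}|+|Y_i-Y_{i'}|$, we also have
$$
u_i-u_{i'}=O(1)\,\Delta(i,i'),\qquad \varepsilon_i-\varepsilon_{i'}=O(\eta)\,\Delta(i,i').\tag{1}
$$
For equal contexts, the same units are active and (1) follows from (R2). For different contexts, it holds because $\Delta(i,i')$ is bounded below.

**Tagging.** Give the taggers copies of this layer. Contexts determine tags, so an open set of output weights scores gold choices $1+O(\eta)$ and all others $-1+O(\eta)$. The gold supertags satisfy the companionship principle, so they are the unique optimum.

**Keys.** Fix a label $l$, and let $\mathcal A$ be the set of $l$-arcs of a sentence. For $\alpha=(i,j)$ of colour $\kappa$, put
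$$
p(\alpha)=\begin{cases}\mathbf 1_\kappa\otimes(1,X_i,Y_i)&\text{if $\alpha$ is ordinary,}\\ \mathbf 1_\kappa\otimes(1,0,0)&\text{otherwise.}\end{cases}
$$
If $\alpha$ is ordinary with offset $k$, then (R1) gives
$$
X_i=\lambda^{-k}X_j+a_\kappa+O(\eta),\qquad Y_i=\lambda^{k}Y_j+b_\kappa+O(\eta),
$$
where $a_\kappa$ and $b_\kappa$ depend only on the colour. The head can read off the key, and the dependent can estimate it by these formulas. This defines linear maps $P$ and $Q$, independent of the sentence, with
$$
P\Phi u_i=p(\alpha)+f(\alpha),\qquad Q\Phi u_j=p(\alpha)+g(\alpha),\qquad f,g=O(\eta).
$$

For ordinary arcs $\alpha=(i,j)$ and $\alpha'=(i',j')$ of the same colour, put $\rho(\alpha,\alpha')=\max\{\rho_X(i,i'),\rho_Y(i,i')\}$. For all other pairs of distinct arcs, put $\rho=4N$. This is an ultrametric. In the first case, applying (R2) $|k|$ times gives
$$
X_j-X_{j'}=(\lambda^k+O(\eta))(X_i-X_{i'}),\qquad Y_j-Y_{j'}=(\lambda^{-k}+O(\eta))(Y_i-Y_{i'}).
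$$
Together with (1), this shows that $p$, $u_i$ and $u_j$ are $O(1)$-Lipschitz functions of $\alpha$, and that $f$ and $g$ are $O(\eta)$-Lipschitz. For the other pairs, the bounds on the values suffice. Moreover, by (R3), there is a constant $c>0$ such that arcs with different dependents satisfy
$$
|p(\alpha)-p(\alpha')|\ge c\,\rho(\alpha,\alpha').\tag{2}
$$

**Matching.** Take any $A_l=(P\Phi)^\top Q\Phi+E$ with Frobenius norm $\|E\|<\eta$. A competing matching joins the site of each $\alpha$ to the root of $\sigma\alpha$, for some permutation $\sigma$. Roots of the same word are interchangeable. We may therefore assume that $\sigma\alpha=\alpha$ whenever these two arcs have the same dependent, so that (2) applies to every pair $(\alpha,\sigma\alpha)$.

Joining the site of $\alpha$ to the root of $\alpha'$ scores
$$
\langle p(\alpha)+f(\alpha),\,p(\alpha')+g(\alpha')\rangle+\langle u_i,Eu_{j'}\rangle .
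$$
Apart from $\langle p(\alpha),p(\alpha')\rangle$, each term pairs an $O(1)$-Lipschitz function with an $O(\eta)$-Lipschitz function. By Lemma 2 and (2), the gold score exceeds the competing score by at least
$$
\frac12\sum_\alpha|p(\alpha)-p(\sigma\alpha)|^2-O(\eta)\sum_\alpha\rho(\alpha,\sigma\alpha)^2
\ \ge\ \Big(\frac{c^2}2-O(\eta)\Big)\sum_\alpha\rho(\alpha,\sigma\alpha)^2 .
$$
For one sufficiently small $\eta$, this is positive for every sentence and every different graph. All conditions imposed on the parameters were open. ∎

### 3.2 All other grammars

For the converse, we use synonyms to change the vector at one end of a long arc while leaving the other end almost unchanged. This requires two facts. A stable LSTM carries only finitely much information over long distances, and a generic LSTM never forgets a word completely.

**Lemma 3.** *Let $\mathcal R$ be the closure of the reachable states of a stable LSTM. There are an equivalence $\approx$ on strings with finitely many classes, and a sequence $r_t\to0$, such that $\pi\approx\pi'$ implies $|F_{\pi\omega}(s)-F_{\pi'\omega}(s)|\le r_{|\omega|}$ for all $s\in\mathcal R$ and all $\omega$.*

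*Proof.* The set $\mathcal R$ is compact (Appendix A) and invariant. By uniform continuity, all $T$-step Jacobians have norm at most $3/4$ within some distance $\delta>0$ of $\mathcal R$. Hence $\delta$-close states of $\mathcal R$ approach each other at a uniform exponential rate under common input.

For $s,s'\in\mathcal R$, write $s\sim s'$ if $\sup_{|\omega|=t}|F_\omega(s)-F_\omega(s')|\to0$. This equivalence is preserved by reading a word. Every state is equivalent, at the uniform rate, to a point of a fixed finite $\delta$-net. So there are finitely many classes, and the convergence is uniform over all equivalent pairs. Let $\pi\approx\pi'$ if the two strings act identically on the classes. ∎

**Lemma 4.** *For almost every choice of LSTM weights, the following holds. Start in any state, read a variable embedding $e$, and then read any finite sequence of fixed embeddings. As a function of $e$, the final output is neither constant nor identical to the output at an earlier step.*

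The proof is in Appendix A.2. It matters that the exceptional set of weights does not depend on the starting state.

**Theorem 3.** *Let the grammar have synonyms and not be almost local. For all layer sizes, the stable parameters that are exact for matching decoding form a null set.*

*Proof.* If $(i,j)$ and $(i',j')$ are $l$-arcs with four distinct endpoints, exchanging their dependents gives a competing graph. Exactness therefore requires
$$
(u_i-u_{i'})^\top A_l(u_j-u_{j'})>0.\tag{3}
$$

Choose a *default* word in each class. We fix the parameters in this order: the LSTM weights and default embeddings, then the other embeddings, then $(W,b)$. At each stage we discard a null set. It suffices to show that, if the resulting encoder is stable, (3) confines some $A_l$ to a hyperplane. Assume that the forward weights satisfy Lemma 4.

**Orbits.** Let $\xi=(\dots,\xi_{-1},\xi_0)$ be a limit of longer and longer stretches of sentences made of default words. Some word $a$ with a synonym $a^*\ne a$ occurs at position $-t$ for all $t$ in an infinite set $I$ of positive integers.

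An *orbit* over $\xi$ is a bounded sequence of forward states $s_t=F_{\xi_t}(s_{t-1})$, for $t\le0$, along which all $T$-step Jacobians have norm at most $1/2$, for some $T$. Given $T$ and the bound, there is a $\delta>0$ such that any state $\delta$-close to the orbit approaches it at a uniform exponential rate along $\xi$. Two distinct such orbits are therefore more than $\delta$ apart at all sufficiently early times, so there are finitely many of them. It follows that:

- there are countably many orbits in total, and they depend only on the first group of parameters;
- for a stable encoder, all trajectories over $\xi$ inside $\mathcal R$ are orbits, and there are finitely many of these.

For an orbit $s$ and $t\in I$, start from $s_{-t-1}$, read $e$ in place of $\xi_{-t}$, and continue along $\xi$. Let $o_{s,t}(e)$ be the output at position 0. This function is analytic, and it is nonconstant by Lemma 4. On a fixed neighbourhood of $e(a)$, it tends to a constant as $t\to\infty$. Hence, given $s$ and $t$, the functions $o_{s,t}$ and $o_{s,t'}$ are different for all large $t'$. For almost every $e(a^*)$, any two different functions in this countable family take different values at $e(a^*)$.

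**Switches.** Fix such an embedding and assume that the encoder is stable. Let $\approx$ be the common refinement of the equivalences of Lemma 3 for the two reading directions. Choose $t_1<\dots<t_m$ in $I$, with $m$ larger than the number of classes. Space them so widely that, for every orbit $s$ in $\mathcal R$, the values $o_{s,t_k}(e(a^*))$ are pairwise distinct.

Replacing $a$ by $a^*$ at position $-t_k$ gives $m$ variants of $\xi_{-t_m}\cdots\xi_0$. Two of them are equivalent. We call such a pair $\pi\approx\pi'$ a *switch* for $\xi$. Its two strings give different forward outputs at position 0 on every orbit in $\mathcal R$, and the difference between their effects fades with distance in both directions.

**Case 1: for every $K$, some sentence has more than $K$ arcs longer than $K$.** By bounded degree and pigeonholing, there is a label $l$ with the following property. For every $n$, some default sentence has $n$ $l$-arcs such that:

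- their endpoints are more than $n$ apart from each other and from the start of the sentence;
- the last $n$ words up to the head are the same for all of them;
- the last $n$ words up to the dependent are the same for all of them.

Along a subsequence, these two strings converge to left-infinite sequences $\xi$ and $\chi$. These choices do not involve the parameters.

Take switches $(\pi,\pi')$ for $\xi$ and $(\psi,\psi')$ for $\chi$. For large $n$, write $\pi$ in the window ending at each selected head, and $\psi$ in the window ending at each selected dependent. The arcs do not change.

For each endpoint, consider the forward state entering its window and the backward state at the endpoint. By compactness, along a subsequence we can select two arcs $(i,j)$ and $(i',j')$ such that these states have common limits at $i$ and $i'$, and also at $j$ and $j'$. By a diagonal argument, the limiting forward states lie on orbits in $\mathcal R$ over $\xi$ and $\chi$. In particular,
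$$
(H_i,H_{i'},H_j,H_{j'})\to(H,H,G,G).
$$

Now replace $\pi$ by $\pi'$ at $i'$, and replace $\psi$ by $\psi'$ either at $j'$ or at $j$. By Lemma 3, each replacement has a vanishing effect on the states at the other three windows. The two resulting limits are
$$
(H,H',G,G')\quad\text{and}\quad(H,H',G',G),\qquad\text{with } H'\ne H,\ G'\ne G .
$$
Applying (3) to both gives opposite inequalities, so
$$
(u(H)-u(H'))^\top A_l\,(u(G)-u(G'))=0.\tag{4}
$$

For almost every $(W,b)$, no pre-activation vanishes at $H$ or $G$, and each row of $W$ separates $H$ from $H'$ and $G$ from $G'$. If no unit is active at $H$, then for large $n$ we had $u_i=u_{i'}$ before the replacements, and no $A_l$ satisfies (3). The same holds for $G$. Otherwise both differences in (4) are nonzero, and (4) defines a hyperplane.

**Case 2: for some $K$, every sentence has at most $K$ arcs longer than $K$.** The grammar is not almost local, so a sentence can have arbitrarily many words that each receive two arcs of equal label and of length at most $K$. For some fixed $l$ and $1\le k\le 2K$, we thus obtain default sentences with $n$ pairs of $l$-arcs $(i-k,j)$ and $(i,j)$. As before, we can arrange that the pairs are more than $n$ apart and that the words up to $i$ converge to a common sequence $\xi$.

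Fix $t\in I$ with $t>k$, and write $a^*$ at each position $i-t$. By Lemma 4, for almost every $e(a^*)$, the resulting outputs at positions $-k$ and $0$ differ on every orbit over $\xi$. By compactness, we can select two pairs with
$$
H_{i-k},H_{i'-k}\to H,\qquad H_i,H_{i'}\to H',\qquad H\ne H'.
$$
As in Case 1, for almost every $(W,b)$, either no $A_l$ satisfies (3) or $u(H)\ne u(H')$. We may also assume $u_j\ne u_{j'}$. Let $v$ be a limit point of $(u_j-u_{j'})/|u_j-u_{j'}|$.

Apply (3) to the arcs $(i-k,j)$ and $(i',j')$, and then to $(i,j)$ and $(i'-k,j')$. In the limit, the two inequalities give $(u(H)-u(H'))^\top A_lv=0$, which again defines a hyperplane. ∎

**Corollary.** *Let the grammar be regular and have synonyms. For independent decoding, the stable exact parameters have positive measure for some layer sizes if and only if the number of arcs per sentence is bounded. For matching decoding, this holds if and only if the grammar is almost local.*

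*Proof.* Only the positive claim for independent decoding remains. Follow the proof of Theorem 2, treating every arc as exceptional. Let $P$ and $Q$ vanish on contexts without the relevant arc, and subtract $1/2$ from all scores. Gold arcs score $1/2+O(\eta)$ and all others score $-1/2+O(\eta)$. ∎

### 3.3 Directed supertags

Theorem 3 does not assume regularity. It also excludes unbounded center-embedding, a construction tested in SLOG (Li et al., 2023). Two small changes remove this obstacle. First, append the index $i$ to $u_i$. Second, split each label into a leftward and a rightward version, and match only pairs that respect the direction. We call the result the *directed parser*.

Given positions $a<b<c<d$, arcs spanning $\{a,c\}$ and $\{b,d\}$ *cross*, and arcs spanning $\{a,d\}$ and $\{b,c\}$ *nest*. A set of arcs is a *stack* if no two cross, and a *queue* if no two nest (Heath and Rosenberg, 1992). Center-embedded arcs form stacks, and cross-serial arcs form queues.

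**Theorem 4.** *Suppose that finite automata decide the concept and supertag of a marked position, and that the arcs of each directed label always form a stack or always form a queue. For large layer sizes, the directed parser is exact on a nonempty open set. Conversely, for any grammar, if the directed parser is exact on a set of positive measure, then the arcs of each sentence split into a bounded number of stacks and queues.*

*Proof.* Let $c$ be the coefficient of $ij$ in $\mu_{i,j,l}$. The ReLU features are bounded, so for $i<i'$ and $j<j'$,
$$
(u_{i'}-u_i)^\top A_l(u_{j'}-u_j)=c\,(i'-i)(j'-j)+R,\qquad |R|\le C\,(i'-i+j'-j).\tag{5}
$$
Here $C$ tends to 0 with the other entries of $A_l$, uniformly for bounded $(W,b)$. Exchanging the dependents of two arcs of the same direction turns a crossing pair into a nesting pair and conversely, and it preserves the direction. Expression (5) is the crossing score minus the nesting score.

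For the first claim, use the taggers of Theorem 2. Take $c$ near $-1$ for a stack and near $1$ for a queue, with $C<1/4$. Then (5) always has the sign of $c$, so every optimal matching is a stack or a queue, respectively. Such a matching is determined by the supertags. Indeed, for a rightward label, the leftmost word with roots must take the last sites before it in a stack, and the first sites in a queue. Remove these sites and roots and repeat. Leftward labels are symmetric.

For the converse, some exact parameter vector has $c\ne0$ for every label. For some $K$, expression (5) then has the sign of $c$ whenever both differences are at least $K$. Group the arcs by label and by the residues of head and dependent modulo $K$. Each group is a stack if $c<0$ and a queue if $c>0$. ∎

## 4 Training

The difference between a null set and an open set determines what several learners can achieve.

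**Theorem 5.** *Let the grammar be regular and almost local, with an unbounded number of arcs per sentence. Let the layers be large enough for Theorem 2.*

1. ***Gradient descent.*** *Fix any step size outside a countable set. For almost every initialization, no finite sequence of gradient steps on the supervised log-likelihood losses reaches parameters that are exact for independent decoding. This holds however the minibatches and the frozen layers are chosen.*
2. ***Sampling.*** *Fix a prior with positive density, and let $p>0$ be the mass of the parameters that are exact for matching. Before each sentence, sample from the prior conditioned on parsing all earlier sentences correctly. On any sequence of sentences, the expected total number of errors is at most $\ln(1/p)$. If every sentence eventually appears, the probability of sampling an exact parser tends to 1.*
3. ***Perceptron.*** *Freeze the encoder and the ReLU layers anywhere in the open set of Theorem 2. A normalized perceptron for the output layers makes a bounded number of updates, independently of the number and depth of the sentences. If every sentence appears infinitely often, the final parser is exact for matching.*

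*Proof.* (1) We use the argument of Crăciun and Ghoshdastidar (2025). The loss on a minibatch is analytic outside the closed null set where some ReLU pre-activation vanishes. On each of the countably many remaining components, the Jacobian determinant of the update is analytic. At a fixed point of the component, it is a polynomial in the step size with constant term 1. It therefore vanishes identically on the component for at most finitely many step sizes.

There are countably many minibatches and sets of frozen layers. So, outside a countable set of step sizes, every update map is a local diffeomorphism almost everywhere, and preimages of null sets are null. Apply this to the null set of Theorem 1, and take the union over all finite sequences of updates.

(2) Let $p_t$ be the prior mass of the parameters that are correct on the first $t$ sentences. The probability of an error at step $t$ is $1-p_t/p_{t-1}\le\ln(p_{t-1}/p_t)$. These bounds telescope, and $p_t\ge p$. If the sequence exhausts the grammar, then $p_t\to p$, so $p/p_t\to1$.

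(3) Start from $A_l=0$ and match using the gold supertags. If another graph scores at least as much as the gold one, let $V$ be the gold sum of $u_iu_j^\top$ over $l$-arcs minus the competing sum, and add $V/\|V\|$ to $A_l$.

The proof of Theorem 2 provides a ball of exact matrices of radius $\eta$, with center $A^*$, say. Hence $V\ne0$ and $\langle A^*,V\rangle\ge\eta\|V\|$. After $m$ updates, $\langle A^*,A_l\rangle\ge m\eta$ and $\|A_l\|^2\le m$, so $m\le\|A^*\|^2/\eta^2$. The same argument applies to the taggers. Every sentence presented after the last update is parsed correctly. ∎

By part 1, no stopping rule can make the independent decoder exact, even with an out-of-distribution development set.

In part 3, the frozen layers need not always be tailored to the grammar. Suppose that there are no $K$-exceptional arcs and that the words within distance $K$ determine the annotation of a position. Automata that remember only the last word then suffice, since the proof uses only that contexts determine annotations. There are finitely many annotation tables for given words, concepts, labels and $K$. One frozen network therefore serves all these grammars.

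## 5 Related work

**Structural generalization.** Structured parsers perform well on COGS (Weißenhorn et al., 2022; Petit et al., 2023), and SLOG adds harder constructions (Li et al., 2023). Wei (2026a) also defines structural generalization as correctness at every depth, and argues that Transformers face a circuit-complexity barrier. Wei (2026b) studies directed types experimentally. We know of no earlier theorem that separates two decoders of one parsing network by the measure of their exact parameters.

**Length generalization.** Huang et al. (2025), Chen et al. (2025) and Yang et al. (2026) study when idealized learners identify a function from short inputs. The closest work in method is that of Zhu and Chiang (2026). They estimate the volume of one-layer Transformers that are exact at a given length on four tasks, and relate its decay to generalization. We characterize, over a class of grammars, when positive volume remains at all lengths at once.

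**Recurrent networks.** Cantor-set codes appear in Siegelmann and Sontag (1995), where the weights are exactly tuned, and in the analysis of contracting networks by Tiňo et al. (2004). Omlin and Giles (1996) simulate automata with saturated units. Networks that tolerate noise at each step recognize only regular languages (Maass and Orponen, 1998). Theorem 2 concerns fixed perturbations of the weights, under which unboundedly many positions can still be told apart.

**Proof techniques.** Recovering adjacent positions from their contexts is the idea behind inverting the transform of Burrows and Wheeler (1994). Property (R3) expresses uniform disconnectedness (David and Semmes, 1997), and we prove it by the bounded-distortion argument familiar from hyperbolic dynamics. The use of complex poles in Lemma 4 follows Fefferman (1994). Theorem 4 uses the standard Monge exchange (Burkard et al., 1996), and bracket encodings exploit similar decompositions of arcs (Ezquerro et al., 2024). The counting arguments in parts 2 and 3 of Theorem 5 are classical (Haussler et al., 1994; Collins, 2002).

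## 6 Conclusion

Supertagging with matching allows an open set of BiLSTMs to parse the structural patterns of COGS at every depth, whereas independent decoding allows only a null set. For stable networks and regular grammars with synonyms, almost locality is the exact limit of this advantage. The limit suggests a new test: combine clause recursion with growing PP chains on every subject. Each ingredient is within reach of the original parser, but their combination is not. The directed parser handles it.

## Limitations

Theorem 3 assumes stability, and we do not prove it for unstable networks. Theorem 1 does not cover spanning-tree decoders or scorers with distance features. All results use real arithmetic. Keys become exponentially close as shared contexts grow, so a fixed numerical precision supports only a finite depth. The open set of Theorem 2 may be very small, and its ReLU width is exponential in $K$. Finally, we do not show that the training procedure of Petit et al. (2023) reaches this set, or that their trained models use this mechanism.

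## A Neural architecture

An LSTM has state $(c,h)\in\mathbb R^d\times\mathbb R^d$, initially zero, and output $h$. On reading $e$, it computes $4d$ pre-activations
$$
(a^{\rm f},a^{\rm in},a^{\rm o},a^{\rm c})=U^{e}e+U^{h}h+b^{0}
$$
for the forget, input and output gates and the candidate. With $\mathrm{sig}(x)=1/(1+\exp(-x))$, the new state is
$$
c'=\mathrm{sig}(a^{\rm f})\odot c+\mathrm{sig}(a^{\rm in})\odot\tanh(a^{\rm c}),\qquad h'=\mathrm{sig}(a^{\rm o})\odot\tanh(c').
$$
Outputs are bounded and the vocabulary is finite. Forget gates are therefore bounded away from 1, and the reachable states are bounded.

### A.1 Proof of Lemma 1

**Weights.** Embed the words as distinct points of a unit circle. The same embeddings serve both directions. Write $p\cdot a$ for the automaton transition, and $a_q$ for the word that leads into state $q\neq0$.

Unit 0 is a *register*, each state $q\ge1$ has a *flag* unit $q$, and the remaining units are idle. For flags, put $\hat h_q=h_q/\tanh1$. Also put $\hat h_0=1-\sum_{q\ge1}\hat h_q$ and $D(h)=\sum_{q\ge 1}q\,\hat h_q$. Define the affine functions
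$$
\ell_q(e,h)=\sum_{p:\,p\cdot a_q=q}\hat h_p-\tfrac12-B'\big(1-\langle e,e(a_q)\rangle\big),
$$
where $B'$ is so large that $B'(1-\langle e(a),e(a_q)\rangle)\ge1$ for all $a\ne a_q$. For a large number $M$, set the gates as follows.

| Unit | Forget | Input | Candidate | Output |
|---|---|---|---|---|
| register | $\lambda$ | $\mathrm{sig}(M)$ | $\tanh(D(h)/M)$ | $\mathrm{sig}(M)$ |
| flag $q$ | $\mathrm{sig}(-M)$ | $\mathrm{sig}(M\ell_q)$ | $\tanh M$ | $\mathrm{sig}(M)$ |
| idle | $\mathrm{sig}(-M)$ | $\mathrm{sig}(-M)$ | $0$ | $\mathrm{sig}(-M)$ |

Use the coordinates
$$
X=D(h)+\lambda Mc_0,\qquad z=\big(M(h_0-c_0),\,(c_k,h_k)_{k\ge1}\big).
$$
Then $X+\lambda z^0=D(h)+\lambda Mh_0$ is linear in $h$.

Let $\zeta_q$ be the vector $z$ with $(c_q,h_q)=(1,\tanh1)$ and all other entries zero, and let $\zeta_0=0$. Define the convex boxes $\mathcal B_p=\{|X|\le2N,\ |z-\zeta_p|\le r\}$. Choose the constant $r$ so small that, on $\mathcal B_p$ with input $a$, we have $\ell_q\ge1/4$ if $q=p\cdot a$, and $\ell_q\le-1/4$ otherwise.

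As $M\to\infty$, the flags saturate, $Mc_0'\to X$, and $M(h_0'-c_0')\to0$. In the coordinates $(X,z)$, this convergence is uniform on each box, together with two derivatives. Thus, for a large fixed $M$,
$$
F_a(X,z)=\big((p\cdot a)+\lambda X,\ \zeta_{p\cdot a}\big)+R_{p,a}(X,z)\quad\text{on }\mathcal B_p,\qquad\|R_{p,a}\|_{C^2}<\eta.\tag{6}
$$
Condition (6) is open in the weights and embeddings, and we use nothing else about them.

For small $\eta$, the map $F_a$ sends $\mathcal B_p$ into $\mathcal B_{p\cdot a}$ and has Jacobian norm at most $1/2$ there. This gives stability, since the coordinate change is fixed. Iterating (6) gives (R1). In particular, $q_i\ne q_{i'}$ implies $|X_i-X_{i'}|\ge1/2$.

**Property (R2).** For $i\ne i'$, let $k(i,i')$ be the least $k\ge0$ with $q_{i-k}\ne q_{i'-k}$. It exists because state 0 is never re-entered. We prove (R2), together with $X_i\ne X_{i'}$, by induction on $k\ge1$.

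If $k=1$, the previous values of $X$ differ by at least $1/2$, and (6) gives the claim directly. If $k>1$, the previous states lie in one box and read the same word. By induction, their difference is a nonzero multiple of $(1,m)$ for a slope $m$ with $|m|\le1$. Let $J$ be the average Jacobian of the remainder along the segment between them, with row blocks $J_1$ for $X$ and $J_2$ for $z$. The difference in $X$ is multiplied by $\nu$, and the slope becomes $m^+$, where
$$
\nu=\lambda+J_1(1,m),\qquad m^+=J_2(1,m)/\nu.\tag{7}
$$
Hence $|\nu-\lambda|\le2\eta$ and $|m^+|\le4\eta/\lambda$. These bounds do not depend on $k$, which completes the induction.

**Property (R3).** For $i\ne i'$ and $k=k(i,i')$, let $\mathcal C$ be the set of positions $j$ with $q_{j-t}=q_{i-t}$ for all $0\le t<k$. Define $\rho_X(i,i')$ as the diameter of $\{X_j:j\in\mathcal C\}$. Sets of this form are nested or disjoint, and $k(i,i'')\ge\min\{k(i,i'),k(i',i'')\}$. So $\rho_X$ is an ultrametric, and $|X_i-X_{i'}|\le\rho_X(i,i')\le4N$.

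It remains to bound $|X_j-X_{j'}|/|X_i-X_{i'}|$ for distinct $j,j'\in\mathcal C$. For $k=0$, this ratio is at most $8N$. For $k\ge1$, move all four positions back by $k-1$ steps. There the numerator is at most $4N$, the denominator is at least $\lambda/4$, and the four states lie in one box. From then on they read the same words.

After $t$ of these steps, the four states are within $O(2^{-t})$ of each other. By the $C^2$ bound, the average Jacobians of the two pairs differ by $O(2^{-t})$. By (7), their slopes $m_t$ and $\tilde m_t$ satisfy
$$
|m_{t+1}-\tilde m_{t+1}|\le O(\eta)\,|m_t-\tilde m_t|+O(2^{-t}).
$$
For small $\eta$, this gives $|m_t-\tilde m_t|=O(2^{-t})$. The ratio of the two multipliers at step $t$ is therefore $1+O(2^{-t})$, and the product of these ratios is bounded independently of $k$. ∎

### A.2 Proof of Lemma 4

Assume that the $4d$ entries of the first column of $U^e$ are linearly independent over $\mathbb Q$, and likewise for $U^h$. This excludes a null set. Take $e=(\tau,0,\dots,0)$, and let $\tau$ be complex. Step 1 reads $e$.

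**Domains.** The state after step $t$ is holomorphic on an open set $\Omega_t\supset\mathbb R$ with countable complement, and such a set is connected. Indeed, start with $\Omega_0=\mathbb C$. At each step, remove the points where a pre-activation hits a pole of its nonlinearity, and then those where a new cell value hits a pole of $\tanh$. These arguments are real on $\mathbb R$ and the poles are not. By the identity theorem, each removed set is discrete in the current domain, hence countable.

**Claim.** For every $t\ge1$, there is a point $\tau_t\in\Omega_{t-1}$ where the first output coordinate of step $t$ has a pole, while all other coordinates of that state are holomorphic. Moreover, a punctured neighbourhood of $\tau_t$ lies in $\Omega_t$.

The claim implies the lemma. Constants and earlier outputs are holomorphic at $\tau_t$, and an identity on $\mathbb R$ would extend to $\Omega_t$.

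**Induction.** Suppose that the claim holds for $t$. Near $\tau_t$, the pre-activations of step $t+1$ have the form
$$
a_r(\tau)=w_r\,y(\tau)+b_r(\tau),
$$
where $y$ has a pole, the $b_r$ are holomorphic, and $w$ is the first column of $U^h$. The base case has the same form, with $\tau_0=\infty$, $y=\tau$, constant $b_r$, and $w$ the first column of $U^e$.

Let $r=0$ index the output gate of the first unit. Since $a_0$ has a pole, there are points $\tau^{(n)}\to\tau_t$ in $\Omega_t$ with $a_0(\tau^{(n)})=(2n+1)\pi\mathrm i$. These values are poles of $\mathrm{sig}$. For $r\ne0$,
$$
a_r(\tau^{(n)})=(2n+1)\pi\mathrm i\,\frac{w_r}{w_0}+\beta_r+o(1)
$$
for some constants $\beta_r$.

Kronecker's theorem states that if $1,x_1,\dots,x_m$ are linearly independent over $\mathbb Q$, then every point of $(\mathbb R/\mathbb Z)^m$ is a limit point of $(nx_1,\dots,nx_m)_{n\ge1}$. So, for any real numbers $\theta_r$, there is a subsequence along which $a_r(\tau^{(n)})\to\beta_r+\mathrm i\theta_r$ modulo $2\pi\mathrm i$ for all $r\ne0$. Both nonlinearities are $2\pi\mathrm i$-periodic.

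Choose the $\theta_r$ of the sigmoid gates to avoid poles. The input gates then have nonzero limits, because $\mathrm{sig}$ has no zeros. The old cell values have finite limits. Each candidate takes uncountably many finite values as its $\theta_r$ varies. We can therefore choose these $\theta_r$ so that no new cell value has its limit in $(\pi\mathrm i/2)\mathbb Z$, the set of zeros and poles of $\tanh$.

Let $\tau_{t+1}=\tau^{(n)}$ for a large $n$ in this subsequence. At this point, gate 0 has a pole, all other gates and candidates are holomorphic, and every $\tanh(c'_k)$ is holomorphic and nonzero. The first output coordinate therefore has a pole, and no other state coordinate does. Since $a_0$ is nonconstant, no point of a small punctured neighbourhood of $\tau_{t+1}$ is removed from $\Omega_t$. ∎
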